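# Travelling waves restore superclassical coding in balanced neural networks with delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong recurrent feedback allows $N$ noisy neurons to encode a stimulus with an error that falls faster than the classical $1/\sqrt N$. A synaptic delay is thought to remove this advantage, because feedback above an $N$-independent strength triggers oscillations. We ask what a balanced predictive coding network computes far beyond this instability when it has more coding directions than its stimulus uses. We prove that two spare directions can absorb the instability as a stable travelling wave, while the instantaneous linear readout stays quiet. For every fixed delay, noise level and weight disorder, and every balance $b$ between $\sqrt N$ and $N$, the readout remains within $O(\log N/\sqrt{bN})$ of an explicit invertible function of the stimulus. Tight balance therefore gives $1/N$ precision, up to a logarithm, however long the delay. We also find the exact leading coefficient of the error and an optimal nonzero delay, and we prove that a single spare direction cannot achieve such precision.

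## 1 Introduction

Engineers learned early that negative feedback extracts accuracy from inaccurate parts [1], and that a lag in the loop limits how much feedback can be applied [2]. Neural circuits face the same conflict. Their neurons are noisy and their synapses imprecise, which calls for strong feedback, but every corrective signal arrives late.

Without delays, tightly balanced spiking networks encode a stimulus with a superclassical error of order $1/N$ [3]. Kadmon, Timcheck and Ganguli [4] introduced a rate model in which this effect is controlled by a balance parameter $b$, and noise produces a readout variance of order $1/(bN)$. They also showed that a delay $d$ causes an oscillatory instability once the effective balance exceeds a critical value $\tilde b_c$. Below this threshold, their optimal error at small delays is of order $\sqrt{d/N}$ for noise and $d/\sqrt N$ for chaos. At any fixed delay the scaling is thus classical. Studies of spiking networks use noise to limit the synchrony that delays create [5,6], and the superclassical theory of [6] concerns delays that shrink with $N$. The review [7] describes the instability as a basic limitation of balance.

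These analyses leave several questions open. The model of [4] allows several coding directions, which decouple below the instability. How do they interact above it? Can directions that carry no stimulus protect one that does? How many are needed?

We answer these questions for the full nonlinear network at finite $N$. Travelling waves in ring networks with delayed inhibition were found by Roxin, Brunel and Hansel [8] and analyzed near onset in [9]. Stability methods for neural fields with step nonlinearities are also well developed [10], and delayed attraction is known to produce circular orbits [11]. Our mechanism is related to dither, which smooths a relay [12], and to gain clamping, in which a lasing mode fixes the gain of an amplifier [13]. Our contribution is to show that such a wave is stable at every delay and carries a superclassical code, to compute its error, and to find the minimal number of directions it needs. The Supplementary Material (SM) contains the proofs.

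## 2 A balanced network with two spare coding directions

We measure time in units of the membrane time constant. The model of [4] with $M$ coding vectors $\mathbf w_\mu$ has rates $r_i=\phi(h_i)$ and dynamics

$$
\dot h_i=-h_i+\sum_jJ_{ij}r_j(t-d)+b\sum_{\mu=1}^M w_{\mu i}x_\mu+\sigma\xi_i,
\qquad
J_{ij}=g\mathcal J_{ij}-\frac bN\sum_{\mu=1}^Mw_{\mu i}w_{\mu j}. \tag{1}
$$

The $\mathcal J_{ij}$ are independent $\mathcal N(0,1/N)$ variables and the $\xi_i$ are independent white noises. As in [4], the stimulus is held constant. We assume that $\phi$ is odd, nondecreasing and $C^2$, with limits $\pm1$ and exponentially decaying $\phi'$ and $\phi''$. This includes $\tanh$ and $\operatorname{erf}$.

We take $M=3$, the stimulus $(x,0,0)$, and the orthogonal coding vectors

$$
w_{1i}=1,\qquad w_{2i}=\sqrt2\cos\theta_i,\qquad w_{3i}=\sqrt2\sin\theta_i,\qquad \theta_i=2\pi i/N. \tag{2}
$$

All three directions have the same balance and delay. The last two are *spare*: they receive no input and are never read out. The decoder is $\hat x(t)=\frac1N\sum_ir_i(t)$. Since $\phi$ is odd, any readout with entries $\pm1$ reduces to this one by changing the signs of the $h_i$.

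We write $B=\tilde b_c$ for the critical effective balance of [4] and $\omega>0$ for the critical frequency. They satisfy

$$
\omega d+\arctan\omega=\pi,\qquad B=\sqrt{1+\omega^2},\qquad 1+\mathrm i\omega=-Be^{-\mathrm i\omega d}. \tag{3}
$$

We consider $\sqrt N\le b\le N$, from classical to tight balance, so that $b\gg B$.

## 3 A mean-field theory for coding beyond the instability

For $v=(v_0,v_1)\in\mathbb R\times\mathbb C$, put $\ell_\theta(v)=v_0+\operatorname{Re}(v_1e^{-\mathrm i\theta})$ and $c_\theta=(1,2e^{\mathrm i\theta})$. We write $\ell_i$ and $c_i$ when $\theta=\theta_i$. The voltages decompose exactly as $h_i=b\,\ell_i(v)+z_i$, where

$$
\dot v=-v+(x,0)-\frac1N\sum_ic_ir_i(t-d),\qquad \dot z=-z+g\mathcal Jr(t-d)+\sigma\xi. \tag{4}
$$

At large $b$, most rates are close to $\operatorname{sgn}\ell_i(v)$. Write $v_1=|v_1|e^{\mathrm i\psi}$. If $v_0=|v_1|\sin\beta$ with $|\beta|<\pi/2$, the active neurons form an arc of half-width $\pi/2+\beta$ around $\psi$, and

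$$
\Psi(v):=\int_0^{2\pi}\frac{d\theta}{2\pi}\,c_\theta\operatorname{sgn}\ell_\theta(v)=\Big(\frac{2\beta}\pi,\ \frac4\pi e^{\mathrm i\psi}\cos\beta\Big). \tag{5}
$$

We collect all remaining effects in $\eta=\frac1N\sum_ic_ir_i-\Psi(v)$. Then, without approximation,

$$
\dot v=-v+(x,0)-\Psi(v(t-d))-\eta(t-d),\qquad \hat x=\Psi_0(v)+\eta_0. \tag{6}
$$

For $|X|<1$ define

$$
\alpha=\frac{\pi X}2,\qquad R=\frac{4\cos\alpha}{\pi B},\qquad v^*(\psi)=(R\sin\alpha,\ Re^{\mathrm i\psi}). \tag{7}
$$

Set $\eta=0$. By (3), the wave $v^*(\psi_0+\omega t)$ solves the complex component of (6). It solves the real component exactly when

$$
x=F(X):=X+\frac{2}{\pi B}\sin\pi X. \tag{8}
$$

An arc of active neurons thus travels around the ring. Its position oscillates, but its length is constant and gives the readout $\hat x=X$.

The map $F$ is increasing on $[-\frac12,\frac12]$ and depends only on the delay. As in [4], the bias it represents can be removed, either by applying $F$ to the readout or by applying $F$ to the desired output before it enters the network.

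## 4 The wave clamps the effective balance

Perturb the wave by setting $v_0=R(\sin\alpha+p_0)$ and $v_1=R(1+p)e^{\mathrm i(\psi_0+\omega t+q)}$. With $a=p_0-p\sin\alpha$, the linearization of (6) is

$$
\begin{aligned}
\dot p_0&=-p_0-\frac{B}{2\cos^2\alpha}\,a(t-d),\\
\dot p+\mathrm i\dot q&=-(1+\mathrm i\omega)\Big[p+\frac{\sin\alpha}{\cos^2\alpha}\,a(t-d)+\mathrm i\big(q-q(t-d)\big)\Big].
\end{aligned} \tag{9}
$$

The balance $b$ has dropped out. Stronger feedback raises the amplitude of the wave and leaves proportionally fewer neurons unsaturated. At $x=0$, the first line describes a single coding direction with effective balance exactly $\tilde b_c/2$. This is the value that [4] identifies as optimal, and here it arises without tuning $b$.

**Proposition 1.** *For every $d>0$ and $|X|\le1/5$, the system (9) has a simple characteristic root at $0$, corresponding to rotation of the wave. All its other roots have negative real part.*

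Since $F(1/5)>1/5$, this range includes every stimulus with $|x|\le1/5$. We have not optimized it.

## 5 Superclassical scaling with noise, disorder and a fixed delay

We call a continuous initial history *$\delta$-close to the wave* if, for some $\psi_0$,

$$
\big|h_i(t)-b\,\ell_i(v^*(\psi_0+\omega t))\big|\le\delta b\qquad\text{for all } i \text{ and all } t\in[-d,0].
$$

**Theorem 1.** *Fix $\phi$, $d>0$, $g\ge0$, $\sigma\ge0$ and $k\ge1$. There are constants $\delta,C>0$ such that the following holds for all large $N$. Let $\sqrt N\le b\le N$ and $x=F(X)$ with $|X|\le1/5$. With probability at least $1-N^{-k}$, every solution of (1)–(2) whose history is $\delta$-close to the wave satisfies*

$$
|\hat x(t)-X|\le\frac{C\log N}{\sqrt{bN}}\qquad\text{for all } C\log N\le t\le N^k .
$$

Up to the logarithm, the error is at most $N^{-3/4}$ at classical balance and $N^{-1}$ at tight balance. These are the exponents of the noisy network *without* delay. The disorder $g$ may be large enough to make the undriven network chaotic.

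The precision is not supplied by the initial condition. Because $\delta$ is independent of $N$ and $X$, the same history serves a whole interval of stimuli. Such a history is also easy to prepare: a previously silent network receives no recurrent input for a time $d$, during which a feedforward cue can set its voltages. SM E shows that two spare directions also suffice for small stimuli of any fixed dimension.

## 6 The exact error and an optimal delay

Noise and disorder act on the readout through the two edges of the arc. Each neuron there has an effective Gaussian voltage offset of variance

$$
\Delta=\frac{\sigma^2}2+g^2\Big[X^2+\frac8{\pi^2}\sum_{n\ge1}\frac{\sin^2\big(n\pi(1+X)/2\big)}{n^2(1+n^2\omega^2)}\Big]. \tag{10}
$$

Define $V=\int_{\mathbb R}\operatorname{Var}\phi(y+Z)\,dy$, where $Z\sim\mathcal N(0,\Delta)$.

**Theorem 2.** *In the setting of Theorem 1, let $b=N^\chi$ with $\frac12<\chi<1$. With probability at least $1-N^{-k}$, uniformly over the same histories and times,*

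$$
bN\int_t^{t+1}\big(\hat x(s)-X\big)^2ds=\frac{BV}{4\cos^2(\pi X/2)}+o(1). \tag{11}
$$

In this range, Theorem 1 is therefore sharp up to its logarithm whenever $\sigma$ or $g$ is nonzero.

Equation (11) also exposes a tradeoff. Take $g=x=0$. A longer delay lowers $B$, which enlarges the wave and reduces the fluctuations of $\hat x$. It also reduces the sensitivity $1/F'(0)=B/(B+2)$. The unbiased estimate $F(\hat x)$ has asymptotic mean squared error

$$
\frac{(B+2)^2}{4B}\,\frac V{bN}.
$$

This is smallest at $B=2$. By (3), the optimal delay is $2\pi/(3\sqrt3)\approx1.21$ membrane time constants, for every $\phi$ and every $\sigma>0$.

## 7 One spare direction is not enough

An oscillation in a plane can circle the origin, keeping most neurons saturated at all times. An oscillation along a line must pass through the origin, and there a finite fraction of the neurons is exposed to noise.

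**Theorem 3.** *Fix $\phi$, $d>0$, $\sigma>0$, $g\ge0$, $k\ge1$ and $|X|<1$. Consider (1) with $M=2$, any stimulus $(x,0)$, $w_{1i}=1$, and any $\mathbf w_2\perp\mathbf w_1$ with $\mathbf w_2^T\mathbf w_2\le N$. Let $0\le b\le N^k$, and let the history be deterministic and bounded by $N^k$. There is a constant $C$ such that, for all large $N$, all $0\le t_0\le N^k$ and all $0<\varepsilon\le1$,*

$$
\mathbb P\Big(\sup_{t_0\le t\le t_0+C\log N}|\hat x(t)-X|\le\frac{\varepsilon}{\sqrt N}\Big)\le C\big(\varepsilon+N^{-1/2}\big).
$$

The choice $\mathbf w_2=0$ covers $M=1$. Two is thus the minimal number of spare directions for superclassical precision that holds uniformly in time.

## 8 Discussion

We have shown that the oscillatory instability does not bound the useful balance of a predictive coding network. Specifically: (1) two spare directions convert it into a wave that is stable at every delay; (2) the transfer function (8) is independent of the nonlinearity, noise and disorder; (3) at zero stimulus the effective balance settles at half its critical value; (4) the $1/\sqrt{bN}$ error of the undelayed network is recovered; (5) at zero stimulus and disorder, a nonzero delay is optimal; and (6) fewer than two spare directions cannot sustain this precision.

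The result has limits. The wave is proved to be a local attractor, and other attractors may coexist with it. The phases in (2) are evenly spaced, whereas [4] draws coding vectors independently at random, and our estimates use this regularity. Individual voltages are of order $b$, so the mechanism relies on saturation. Fixed thresholds spread over a range of order $b$ would reduce the variance in a similar way, as in a flash analog-to-digital converter. Here the neurons are identical and have no such thresholds, and the delayed feedback generates them. Whether spiking networks [3,6] can use spare directions in the same way remains open.

# Supplementary material

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They do not depend on $N$, $b$ or $\delta$. For vectors indexed by neurons we use the norm $\|y\|^2=\frac1N\sum_iy_i^2$.

## A Stability of the travelling wave

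### A.1 The characteristic function

In the coordinates of Section 4 we have $\sin\beta=(\sin\alpha+p_0)/(1+p)$ and $\psi=\psi_0+\omega t+q$. Using (3), equation (6) becomes

$$
\begin{aligned}
\dot p_0&=-p_0-R^{-1}\big[\tfrac2\pi(\beta(t-d)-\alpha)+\eta_0(t-d)\big],\\
\dot p+\mathrm i(1+p)\dot q&=-(1+\mathrm i\omega)\Big[1+p-\frac{\cos\beta(t-d)}{\cos\alpha}e^{\mathrm i(q(t-d)-q)}\Big]-R^{-1}e^{-\mathrm i\psi}\eta_1(t-d).
\end{aligned} \tag{S1}
$$

Linearizing gives (9). Put $\Lambda=\lambda+1$, $E=e^{-\lambda d}$, $T=\tan^2\alpha$ and $s_\alpha=\sin\alpha/\cos^2\alpha$. In the unknowns $(a,p,q)$, the characteristic function is

$$
G(\lambda)=\det\begin{pmatrix}\Lambda+\frac B2(1+T)E&\Lambda\sin\alpha&0\\ s_\alpha E&\Lambda&-\omega(1-E)\\ \omega s_\alpha E&\omega&\Lambda-E\end{pmatrix}=(\Lambda+\kappa E)D-T\omega^2\lambda E(1-E),
$$

where

$$
\kappa=\tfrac B2(1+T)-T,\qquad D=\Lambda^2+\omega^2-(\Lambda+\omega^2)E=\lambda\Lambda+(\lambda+B^2)(1-E).
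$$

### A.2 Proof of Proposition 1

Since $\tan^2(\pi/10)<1/9$, it suffices to treat $0\le T\le1/9$. In this range $0<\kappa\le5B/9$. We have $G(0)=0$ and $G'(0)=(1+\kappa)(1+B^2d)>0$, so the root at zero is simple.

**There are no other imaginary roots.** By conjugation, consider $\lambda=\mathrm i\nu$ with $\nu>0$. If $E=1$, then $G=(\Lambda+\kappa)\lambda\Lambda\ne0$. Otherwise set $y=(1+\nu^2)/\omega^2$ and

$$
A=\Big|1+\frac{\kappa E}\Lambda\Big|,\qquad Q=\frac{yD}{\lambda\Lambda(1-E)}=\frac y2-1-\mathrm i\Big[\frac y2\cot\frac{\nu d}2+\frac{y+1}\nu\Big].
$$

A root would satisfy $A|Q|=T$. We show that $A|Q|>1/9$.

*Case $\nu\le\omega$.* If $\nu\ge0.8\,\omega$, then $|\Lambda|\ge0.8B$ and $A\ge11/36>0.3$. If $\nu\le0.8\,\omega$, then $E/\Lambda$ has argument $-(\nu d+\arctan\nu)$. By (3) and $\omega d>\pi/2$, this lies in $[-0.9\pi,0]$, so $A\ge\sin(\pi/10)>0.3$.

If $y\le5/4$, then $|\operatorname{Re}Q|\ge3/8$. If $y>5/4$, then $y\le1+\omega^{-2}$ forces $\nu\le\omega<2$. The cotangent is positive because $\nu d<\pi$, so $|\operatorname{Im}Q|>1$. In both situations $A|Q|>0.3\cdot\frac38>\frac19$.

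*Case $\nu\ge\omega$.* Now $|\Lambda|\ge B$, so $A\ge4/9$, and we need $|Q|>1/4$. The real part gives this when $y>5/2$. Suppose $y\le5/2$. Equation (3) gives $d\le\pi/(2\omega)+\omega^{-2}$, and hence

$$
\frac{\nu d}2\le\frac\pi4\sqrt y+\frac{y\nu}{2(1+\nu^2)}\le\frac54\Big(1+\frac\nu{1+\nu^2}\Big)\le\frac{15}8 .
$$

The function $u+\cot u$ decreases on $(0,\pi)$ and exceeds $1.55$ at $u=15/8$. Thus $\cot(\nu d/2)\ge0.3-5/(4\nu)$, which gives $|\operatorname{Im}Q|\ge0.15y$. Therefore

$$
|Q|^2\ge(y/2-1)^2+(0.15y)^2\ge\tfrac9{109}>\tfrac1{16}.
$$

**There are no roots in the right half-plane.** For $\operatorname{Re}\lambda\ge0$ we have $G=\lambda^3+O(1+|\lambda|^2)$, locally uniformly in $(d,T)$. The entire function $G/\lambda$ has no imaginary zeros. By Rouché's theorem, its number of zeros in the right half-plane is constant on the connected set $d>0$, $0\le T\le1/9$.

Choose $T=0$ and $d$ so large that $\omega^2<1/2$. Then $G=(\Lambda+BE/2)D$. The first factor has no zeros in the right half-plane, since $|\Lambda|\ge1>B/2$ there. On the imaginary axis,

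$$
|\Lambda^2+\omega^2|^2-|\Lambda+\omega^2|^2=\nu^2(\nu^2+1-2\omega^2)\ge0 .
$$

The function $(\Lambda+\omega^2)/(\Lambda^2+\omega^2)$ is analytic in the right half-plane and vanishes at infinity, so its modulus there is at most $1$. Since $|E|<1$ for $\operatorname{Re}\lambda>0$, we obtain $D\ne0$. ∎

### A.3 Response to perturbations

Let $\mathcal U=\{v:\ R/2\le|v_1|\le2R,\ |v_0|\le|v_1|/2\}$. This is a compact neighbourhood of the circle $\{v^*(\psi)\}$, and $\Psi$ is smooth on it.

**Lemma 1.** *There are $\eta_*,C>0$ and $\gamma\in(0,1]$, depending only on $d$, with the following property. Let $v$ solve (6), with $v(t)=v^*(\psi_0+\omega t)$ on $[-d,0]$ and $|\eta|\le\eta_*$ on $[-d,t_1-d]$. Then for $0\le t\le t_1$ we have $v(t)\in\mathcal U$ and, with $\psi(t)=\arg v_1(t)$,*

$$
\sup_{0\le u\le d}\big|v(t-u)-v^*(\psi(t)-\omega u)\big|\le C\int_0^te^{-\gamma(t-s)}|\eta(s-d)|\,ds .
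$$

*Proof.* By Proposition 1 and compactness, we can choose $\gamma$ so that $0$ is the only root with $\operatorname{Re}\lambda\ge-2\gamma$ for every $|X|\le1/5$. Shifting the Laplace inversion contour [14] shows that the fundamental matrix of (9) is $\Pi+O(e^{-2\gamma t})$, uniformly in $X$. The residue $\Pi$ is a constant matrix whose range is the $q$-axis. Put

$$
\mathcal E(t)=\sup_{0\le u\le d}\big(|p_0(t-u)|+|p(t-u)|+|q(t)-q(t-u)|\big).
$$

Apart from the unimodular factor multiplying $\eta_1$, equation (S1) depends on $q$ only through $q(t)-q(t-d)$. While $\mathcal E$ is small, (S1) is therefore (9) with a forcing term of size at most $C(\mathcal E(t)^2+|\eta(t-d)|)$.

In the variation-of-constants formula, $\Pi$ contributes nothing to $p_0$ or $p$. It contributes to $q(t)-q(t-u)$ only through the forcing on $[t-u,t]$. Hence

$$
\mathcal E(t)\le C\int_0^te^{-2\gamma(t-s)}\big(\mathcal E(s)^2+|\eta(s-d)|\big)ds .
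$$

As long as $C\mathcal E\le\gamma$, Gronwall's inequality gives $\mathcal E(t)\le C\int_0^te^{-\gamma(t-s)}|\eta(s-d)|ds\le C\eta_*/\gamma$. For small $\eta_*$, continuity extends this bound up to $t_1$, and the claim follows. ∎

## B Finite-size fluctuations and the proof of Theorem 1

Set

$$
t_{\max}=N^k+1,\qquad L=\frac3\gamma\log N,\qquad K=C_0\sqrt{\log N},\qquad \epsilon=\frac{\log N}{\sqrt{bN}},
$$

where $C_0$ is a large constant. All times below are at most $t_{\max}$.

### B.1 Few neurons are unsaturated

For $A\ge1$ let $\Gamma_A(y)=\exp(-c\,(|y|-A)_+)$. The assumptions on $\phi$ give

$$
|\phi(y+z)-\operatorname{sgn}y|+|\phi'(y+z)|+|\phi''(y+z)|\le C\,\Gamma_A(y)\qquad\text{for } |z|\le A. \tag{S2}
$$

For $v\in\mathcal U$, the function $\theta\mapsto\ell_\theta(v)$ has two zeros, with slopes bounded away from $0$. The set where $|\ell_\theta(v)|\le y$ thus has measure at most $Cy$, and it contains a fraction at most $C(y+1/N)$ of the $\theta_i$. Integrating over level sets and using $b\le N$, we obtain

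$$
\frac1N\sum_i\Gamma_A(b\ell_i(v))\le\frac{CA}b,\qquad \int_0^1\Gamma_A\big(b\ell_i(v^*(\psi\pm\omega u))\big)du\le\frac{CA}b. \tag{S3}
$$

We also use repeatedly that the average of a function over the $\theta_i$ differs from its mean over the circle by at most its total variation divided by $N$.

### B.2 A Gaussian reference field

On $[-d,0]$ take $v(t)=v^*(\psi_0+\omega t)$, so that $|z_i|\le\delta b$ there. Let $\zeta$ be the stationary solution of $\dot\zeta=-\zeta+\sigma\xi$. By (4), for $t\ge0$,

$$
z(t)=\zeta(t)+\rho(t)+e^{-t}\big(z(0)-\zeta(0)\big),\qquad \rho=g\mathcal J\bar r,\qquad \bar r(t)=\int_0^te^{-u}r(t-d-u)\,du. \tag{S4}
$$

The vector $\bar r$ depends on $\mathcal J$. We will compare it with its deterministic counterpart $m$ on the ideal wave, and $z$ with the corresponding field $Z$:

$$
m_i(\psi)=\int_0^\infty e^{-u}\operatorname{sgn}\ell_i\big(v^*(\psi-\omega(d+u))\big)du,\qquad Z(\psi,t)=\zeta(t)+g\mathcal Jm(\psi).
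$$

Here $m_i(\psi)$ is a fixed $(2/\omega)$-Lipschitz function of $\psi-\theta_i$. For fixed $(\psi,t)$, the $Z_i$ are independent centred Gaussians of variance $\sigma^2/2+g^2\|m(\psi)\|^2$. The square wave $\operatorname{sgn}(\sin\alpha+\cos\theta)$ has mean $X$ and cosine coefficients $\frac4{\pi n}\sin\frac{n\pi(1+X)}2$. By Parseval's identity, this variance is $\Delta+O(1/N)$, with $\Delta$ as in (10).

Write $[Z_i]$ for $Z_i$ clipped to $[-K,K]$, and define

$$
S(v,\psi,t)=\frac1N\sum_ic_i\,\phi\big(b\ell_i(v)+[Z_i(\psi,t)]\big)-\Psi(v),\qquad v\in\mathcal U .
$$

The function $\Phi(y)=\mathbb E\,\phi(y+[Z_i])$ is odd and nondecreasing, and $|\Phi(y)-\operatorname{sgn}y|\le Ce^{-c|y|}$. Hence

$$
\mathbb ES=\int\frac{d\theta}{2\pi}\,c_\theta\,(\Phi-\operatorname{sgn})\big(b\ell_\theta(v)\big)+O(1/N).
$$

Near each zero of $\ell_\theta(v)$, change variables to $y=\ell_\theta(v)\in[-R/8,R/8]$. The integrand becomes a Lipschitz function of $y$ times the odd function $(\Phi-\operatorname{sgn})(by)$, so this part of the integral is $O(b^{-2})$. The rest is exponentially small in $b$. Since $b^2\ge N$,

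$$
|\mathbb ES|\le C/N. \tag{S5}
$$

We use Gaussian concentration in the following form [15]. If $f$ is a function of independent standard Gaussians and is $l$-Lipschitz in the Euclidean norm, then $\mathbb P(|f-\mathbb Ef|>lu)\le2e^{-u^2/2}$ and $\operatorname{Var}f\le l^2$. With $u=K$ and $C_0$ large, this permits a union bound over any polynomial number of functions.

**Lemma 2.** *With probability at least $1-N^{-k-1}$, the operator norm of $\mathcal J$ is at most $3$ and, for all $i$, $\psi$, $t$ and $v\in\mathcal U$,*

$$
|\zeta_i(t)|\le K,\qquad |Z_i(\psi,t)|\le K,\qquad |S(v,\psi,t)|\le C\epsilon .
$$

*Proof.* Outside an event of superpolynomially small probability, standard Gaussian estimates give the norm bound and give $|\zeta_i(t)-\zeta_i(t')|\le N^{-4}$ whenever $|t-t'|\le N^{-10}$. Rounding $(v,\psi,t)$ to a grid of mesh $N^{-10}$ then changes each quantity in the statement by $O(N^{-4})$. It therefore suffices to treat polynomially many grid points.

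Gaussian tails bound $\zeta_i$ and $Z_i$. By (S2) and (S3), $S$ is a $C\sqrt{K/(bN)}$-Lipschitz function of $Z$. With (S5), concentration gives $|S|\le C/N+CK^{3/2}/\sqrt{bN}\le C\epsilon$. ∎

The rest of the proof is deterministic on this event.

### B.3 The wave persists

We have $\|\rho\|\le3g$, so $|\rho_i|\le\sqrt b$ for all but a fraction $9g^2/b$ of the neurons. Apply (S2) and (S3) to the others, with $A=\delta be^{-\max(t,0)}+2K+\sqrt b$. Whenever $v(t)\in\mathcal U$, this gives

$$
|\eta(t)|\le C\big(\delta e^{-\max(t,0)}+b^{-1/2}\big). \tag{S6}
$$

Choose $\delta$ so small that the right side is below $\eta_*$ for large $N$. If $v\in\mathcal U$ up to time $t$, then (S6) and Lemma 1 give $v\in\mathcal U$ up to time $t+d$. By induction, $v\in\mathcal U$ and (S6) hold up to $t_{\max}$.

### B.4 Improving the bound

**Lemma 3.** *Suppose that $|\eta(t)|\le H$ for all $t\ge t_1$, where $t_1\ge L$ and $\epsilon\le H\le Cb^{-1/2}$. Then for $t\ge t_1+3L$ and $|\psi-\psi(t)|\le CH$,*

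$$
|v(t-u)-v^*(\psi-\omega u)|\le C(1+u)H\qquad(0\le u\le2L), \tag{S7}
$$

$$
|\eta(t)-S(v(t),\psi,t)|\le C\sqrt{K/b}\,\big(H+K/b\big). \tag{S8}
$$

*Proof.* After time $t_1+L$, the bound in Lemma 1 is at most $CH$. Adding the phase errors over successive intervals of length $d$ gives (S7).

For each integer $0\le n\le L$, let $\rho_i^{(n)}$ be the maximum of $|\rho_i(t-d-u)|$ over $u\in[n,n+1]$. This is at most the value at an endpoint plus the integral of $|\dot\rho_i|$. Since $\|\rho\|\le3g$ and $\|\dot\rho\|\le6g$, we have $\|\rho^{(n)}\|\le9g$.

By (S4) and (S7), for $u\in[n,n+1]$ the voltage $h_i(t-d-u)$ differs from $b\ell_i(v^*(\psi-\omega(d+u)))$ by at most

$$
A_{i,n}=C(1+n)bH+3K+\rho_i^{(n)} .
$$

Then (S2) and the second bound in (S3) give

$$
|\bar r_i(t)-m_i(\psi)|\le\frac Cb\sum_{n\le L}e^{-n}A_{i,n}+2e^{-L}.
$$

Thus $\|\bar r(t)-m(\psi)\|\le C(H+K/b)$. By (S4), the same bound holds for $\|z(t)-Z(\psi,t)\|$.

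The clipping in $S$ is inactive by Lemma 2. Taylor's formula, Cauchy–Schwarz, (S2) and (S3) now yield

$$
|\eta-S|\le C\sqrt{K/b}\,\|z-Z\|+C\|z-Z\|^2 .
$$

Since $H+K/b\le Cb^{-1/2}$, this proves (S8). ∎

Because $b^2\ge N$, we have $(K/b)^{3/2}\le C\epsilon$. Lemmas 2 and 3 therefore improve a bound $H$ on $|\eta|$ to $C(\epsilon+\sqrt{K/b}\,H)$ after a further time $3L$. By (S6) we may start from $H=Cb^{-1/2}$ at time $L$. Two applications give

$$
|\eta(t)|\le C(\epsilon+Kb^{-3/2})\le C\epsilon\qquad(t\ge7L).
$$

For $t\ge8L$, Lemma 1 places $v(t)$ within $C\epsilon$ of the circle $\{v^*(\psi)\}$, on which $\Psi_0=X$. Since $\hat x=\Psi_0(v)+\eta_0$, Theorem 1 follows. ∎

## C Proof of Theorem 2

We call a term *negligible* if it is $o((bN)^{-1/2})$ uniformly. Define the reference fluctuation along an ideal wave by

$$
P_{\psi,t}(u)=S\big(v^*(\psi+\omega u),\ \psi+\omega u,\ t+u\big),\qquad 0\le u\le1 .
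$$

The concentration bounds below are made uniform in their parameters by the grid argument of Lemma 2, with total failure probability at most $N^{-k-1}$.

**Step 1: replacing $\eta$ by $P$.** Let $|v-v'|\le2/b$. The bound on $\phi''$ in (S2) shows that $S(v,\psi,t)-S(v',\psi,t)$ is a $Cb|v-v'|\sqrt{K/(bN)}$-Lipschitz function of $Z$. By (S5) and concentration, uniformly for $|v-v'|\le1/b$,

$$
|S(v,\psi,t)-S(v',\psi,t)|\le C/N+Cb|v-v'|\,\epsilon .
$$

Let $t\ge10L$ and apply Lemma 3 with $H=C\epsilon$. It gives $|v(t+u)-v^*(\psi(t)+\omega u)|\le C\epsilon\le1/b$ for $0\le u\le1$. Combining the last display with (S8),

$$
|\eta(t+u)-P_{\psi(t),t}(u)|\le C\Big[\sqrt{K/b}\,(\epsilon+K/b)+\frac1N+b\epsilon^2\Big].
$$

This is negligible because $\frac12<\chi<1$.

**Step 2: concentration of $P$.** Fix $(\psi,t)$. The processes $u\mapsto Z_i(\psi+\omega u,t+u)$ are independent and Gaussian, with bounded variance. We can write them as $\langle G_i,f(u)\rangle$, where the $G_i$ are independent standard Gaussian sequences and $|f(u)|_{\ell^2}\le C$.

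Shift each $G_i$ by a sequence of $\ell^2$ norm $y_i$, and put $\Gamma_i(u)=\Gamma_K(b\ell_i(v^*(\psi+\omega u)))$. By (S2), Cauchy–Schwarz and both parts of (S3), the squared $L^2[0,1]$ norm of the change in $P$ is at most

$$
C\int_0^1\Big(\frac1N\sum_i\Gamma_iy_i\Big)^2du\le\frac{CK}b\cdot\frac1N\sum_iy_i^2\int_0^1\Gamma_i\,du\le\frac{CK^2}{b^2N}\sum_iy_i^2 .
$$

Both $\int_0^1e^uP\,du$ and the $L^2$ norm of the first component $P_0$ therefore lie within $CK^2/(b\sqrt N)$ of their means. This deviation is negligible. By (S5), $\int_0^1e^uP\,du$ is itself negligible. By the variance bound, the $L^2$ norm of $P_0$ differs negligibly from $(\int_0^1\mathbb EP_0^2\,du)^{1/2}$.

**Step 3: the mean square of $P_0$.** Let $W(y)=\operatorname{Var}\phi(y+[Z_i])$. This function has bounded total variation, is at most $Ce^{-c|y|}$, and converges to the integrand that defines $V$. On the wave, $\ell_\theta$ has slope $\pm R\cos\alpha$ at its two zeros. Independence and (S5) give

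$$
bN\,\mathbb EP_0(u)^2=\frac b{2\pi}\int_0^{2\pi}W(b\ell_\theta)\,d\theta+O(b/N)\ \longrightarrow\ \frac V{\pi R\cos\alpha}=\frac{BV}{4\cos^2\alpha},
$$

uniformly in $\psi$, $t$ and $u$.

**Step 4: the feedback term is negligible.** Let $\bar\eta(t)=\int_0^te^{-(t-s)}\eta(s-d)\,ds$, with $\bar\eta=0$ for $t\le0$. Split this integral into unit intervals. Steps 1 and 2 show that $\bar\eta(t)$ is negligible for $t\ge12L$.

The function $\tilde v=v+\bar\eta$ solves the differential equation in (6) with $\eta$ replaced by $\tilde\eta=\Psi(v)-\Psi(\tilde v)$. For small $\delta$, (S6) and Lemma 1 ensure that $\tilde v\in\mathcal U$ and $|\tilde\eta|\le C|\bar\eta|\le\eta_*$ at all times. Apply Lemma 1 to $\tilde v$. For $t\ge14L$, the distance from $\tilde v$ to the circle $\{v^*(\psi)\}$ is negligible, and hence so is the distance from $v$.

Thus $\Psi_0(v)-X$ is negligible, and $\hat x-X$ equals $\eta_0$ up to a negligible term. Steps 1–3 now give (11). ∎

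## D Proof of Theorem 3

Let $L=(k+1)\log N$ and $I=[t_0+L,\,t_0+3L]$. An overbar now denotes an average over neurons. Write $h_i=u_1+u_2w_{2i}+z_i$, where $z$ obeys (4) and $u_1(0)=u_2(0)=0$. Then

$$
\dot u_2=-u_2-b\,\hat x_2(t-d),\qquad \hat x_2=\overline{w_2r}.
$$

Since $|\hat x_2|\le1$, we have $|u_2|\le b$.

With probability at least $1-1/N$, the operator norm of $\mathcal J$ is at most $3$ and $\|\zeta(t)\|\le C$ for all $0\le t\le t_0+3L$. This follows from chi-squared tails and the grid argument of Lemma 2. By (S4), $\|z\|\le C$ on $I$ on this event.

**An accurate network must leave saturation.** We claim that $u_2\hat x_2\le1$ at some time in $I$. Otherwise $|u_2|>1$ throughout $I$, and $u_2$ and $\hat x_2$ share a constant sign there. Then $\frac d{dt}|u_2|\le-|u_2|$ after time $t_0+L+d$. At the end of $I$ this gives $|u_2|\le be^{d-2L}<1$, a contradiction.

Since $\overline{w_2}=0$ and $y\phi(y)\ge|y|-C$, on $I$ we have

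$$
(1-|\hat x|)\,\overline{|h|}-C\le\overline{h(r-\hat x)}=u_2\hat x_2+\overline{z(r-\hat x)}\le u_2\hat x_2+C .
$$

If $|\hat x-X|\le\varepsilon/\sqrt N$ throughout $I$, it follows that $\overline{|h|}\le C$ at some time in $I$.

**At that time the recent noise is uncorrected.** Put $n(t)=\zeta(t)-e^{-d}\zeta(t-d)$ and $\mu(t)=h(t)-n(t)$. Integrating (1) over $[t-d,t]$ shows that $\mu(t)$ is determined by $\mathcal J$ and the noise up to time $t-d$. On the event above $\|n\|\le C$, so accuracy throughout $I$ implies $\overline{|\mu|}\le C_1$ at some time in $I$, for a fixed constant $C_1$.

Let $t_*$ be the first time in $I$ with $\overline{|\mu|}\le C_1$, and set $t_*=\infty$ if there is none. Then $t_*-d$ is a stopping time. On $\{t_*<\infty\}$, conditionally on the past at $t_*-d$, the $n_i(t_*)$ are independent $\mathcal N(0,\sigma^2(1-e^{-2d})/2)$ variables.

At least half of the neurons have $|\mu_i(t_*)|\le2C_1$. The bounded variables $\phi(\mu_i+n_i)$ therefore have total conditional variance at least $cN$. By the Berry–Esseen theorem, their sum lies in any given interval of length $2\varepsilon\sqrt N$ with probability at most $C(\varepsilon+N^{-1/2})$. This sum is $N\hat x(t_*)$, which proves the theorem. ∎

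## E Multidimensional stimuli

Fix vectors $\mathbf a_1,\dots,\mathbf a_n\in\mathbb R^{M-2}$ with $\frac1n\sum_j\mathbf a_j\mathbf a_j^T=\mathbf I$. Divide the neurons into $n$ equal classes, each with evenly spaced phases. Give a neuron of class $j$ and phase $\theta$ the coding weights $(\mathbf a_j,\sqrt2\cos\theta,\sqrt2\sin\theta)$, and present the stimulus $(\mathbf x,0,0)$.

**Corollary.** *There is a diffeomorphism $\mathbf x\mapsto\mathbf X$ between neighbourhoods of $0$, independent of $N$, $b$, $g$, $\sigma$ and $\phi$, such that Theorem 1 holds for the vector readout $\hat{\mathbf x}$ when $\mathbf x$ is sufficiently small.*

*Proof.* In class $j$, use $\ell_\theta(v)=\mathbf a_j\cdot v_0+\operatorname{Re}(v_1e^{-\mathrm i\theta})$ and $c_\theta=(\mathbf a_j,2e^{\mathrm i\theta})$, and average (5) over the classes. For small $\mathbf u$ put $\alpha_j=\arcsin(\mathbf a_j\cdot\mathbf u)$. As in Section 3, $(R\mathbf u,Re^{\mathrm i\omega t})$ is a wave when

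$$
R=\frac4{\pi Bn}\sum_j\cos\alpha_j,\qquad \mathbf X=\frac2{\pi n}\sum_j\alpha_j\mathbf a_j,\qquad \mathbf x=\mathbf X+R\mathbf u .
$$

At $\mathbf u=0$, the derivatives of $\mathbf X$ and $\mathbf x$ are positive multiples of the identity. This gives the diffeomorphism.

At $\mathbf u=0$, the characteristic function is $(\Lambda+BE/2)^{M-2}D$. By Proposition 1, its only root in the closed right half-plane is a simple root at $0$. For small $\mathbf u$, rotation symmetry keeps this root at $0$, and Rouché's theorem keeps the others in the left half-plane. Lemma 1 follows as before. The estimates (S3) and (S5) hold within each class, so the proof in Section B applies with these $\ell_i$ and $c_i$. ∎
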